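# Sparse Linear Bandits with Blocking Constraints Need Many Batches and Pay Exponentially for Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

When the arms of a $k$-sparse linear bandit admit a well-conditioned sampling distribution, explore-then-commit has regret $\widetilde O(k^{2/3}T^{2/3})$. Jain et al. (2024) give a two-batch algorithm with this rate when each arm can be pulled only once, but they assume a well-conditioned *subset* of arms. We study what is achievable under the original assumption.

Suppose that some distribution on the arms has minimum eigenvalue at least $\lambda$ and that features have $p$ bits. For fixed $k,p,B$ and $\lambda\le 1/(2B)$, the minimax regret with $B$ batches is
$$\widetilde\Theta\big(T(\lambda T)^{-\rho_B}\big),\qquad \rho_B=\frac{4^{B-1}-1}{4^B-1}.$$
Thus blocking raises the exponent from $2/3$ to $4/5$ for two-batch algorithms, and to $3/4$ for fully adaptive ones. For long horizons the leading factor is exponential: it lies between $2^{\Omega(pk)}$ and $2^{O(pk+k\log k)}$. In particular, real-valued features force regret $T^{3/4}2^{\Omega(\sqrt{\log T})}$ already at sparsity $4$.

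## 1 Introduction

A sparse linear bandit can be learned in fewer rounds than its dimension if the arms allow efficient exploration. Hao et al. (2020) measure this property of an arm set $\mathcal A$ by
$$C_{\min}(\mathcal A)=\max_{\mu}\ \lambda_{\min}\Big(\sum_{a\in\mathcal A}\mu_a\,aa^\top\Big),$$
where $\mu$ ranges over probability distributions. If $C_{\min}\ge\lambda$, the optimal regret in the data-poor regime is $\widetilde\Theta(\lambda^{-1/3}k^{2/3}T^{2/3})$, and one exploration batch followed by one exploitation batch attains it (Hao et al., 2020; Jang et al., 2022).

Jain et al. (2024) add the *blocking constraint*, motivated by recommendation and annotation: no arm may be pulled twice. For exactly sparse parameters, their Theorem 3 states that the two-batch algorithm BSLB has regret $\widetilde O((\lambda^*_{\min})^{-2/3}k^{2/3}T^{2/3})$, where
$$\lambda^*_{\min}(\mathcal A)=\max_{\emptyset\ne\mathcal G\subseteq\mathcal A}\ \lambda_{\min}\Big(\frac1{|\mathcal G|}\sum_{a\in\mathcal G}aa^\top\Big).$$

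The two parameters can be far apart. Suppose that $e_1$ is the only arm using the first coordinate, and that the other arms include the rows of a Hadamard matrix on the remaining coordinates. Then $C_{\min}\ge1/2$, whereas $\lambda^*_{\min}\le1/d$, so the BSLB guarantee is vacuous for $T\le d$.

Jain et al. observe that rejection sampling from the optimal distribution fails when a few arms carry much of its mass. This leaves open whether a better algorithm could replace $\lambda^*_{\min}$ by $C_{\min}$. Their lower bound cannot decide the question, because it makes $T$ copies of every arm and so removes the constraint.

**Overview of our Techniques and Contributions.** We show that the replacement is impossible and find the rates that hold instead. For a small constant eigenvalue, fixed precision, and up to logarithms, the comparison is as follows.

| Setting | Assumption on | Two batches | Fully adaptive | Factor in $k$ |
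|---|---|---|---|---|
| Repeats allowed (Hao et al.; Jang et al.) | $C_{\min}$ | $T^{2/3}$ | $T^{2/3}$ | $k^{2/3}$ |
| Blocking (Jain et al., upper bound) | $\lambda^*_{\min}$ | $T^{2/3}$ | $T^{2/3}$ | $k^{2/3}$ |
| Blocking (this paper) | $C_{\min}$ | $T^{4/5}$ | $T^{3/4}$ | $2^{\Omega(k)}$ to $2^{O(k\log k)}$ |

1. We prove a lower bound of order $T(\lambda T)^{-\rho_B}$ for $B$ batches (Theorem 2(a)). It holds for $1$-sparse parameters, distinct arms in $\{0,\pm1\}^d$, and $T\ll d\ll M$.
2. We construct instances on which this bound is multiplied by $2^{\Omega(pk)}$ (Theorem 2(b)). Hence even a guarantee of the form $\mathrm{poly}(k,\log(dMT))\,T^{3/4}$ is impossible.
3. We give an algorithm, LAP (Localize And Peel), that matches the exponents of $T$ and $\lambda$ for every $B$ (Theorem 1). For $p\ge\log_2k$, its leading factor also has the matching form $2^{O(pk)}$.

**Technical Challenges.** (A) *Informative arms run out.* The $N$ rows of a Hadamard matrix form a perfectly conditioned design. Pulled once each, however, they cannot locate a signal of size $N^{-1/2}$. The learner is left with an $N$-armed bandit, where locating it takes about $N^2$ pulls. So $n$ pulls give accuracy $n^{-1/4}$ instead of $n^{-1/2}$.

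(B) *Hiding more alternatives than coordinates.* The exponential factor requires many alternatives to share few coordinates, while a test of one alternative reveals nothing about the others. Linear algebra forbids doing this exactly with the shared coordinates alone. We make the unwanted correlations decay geometrically along a hypergraph of large girth, and cancel what remains with one exponentially small private coordinate.

(C) *Small errors are amplified.* The construction in (B) shows that a learner cannot simply discard coordinates known to be small. LAP selects arms so that the amplification depends only on $k$ and $p$.

**Notation.** We write $[n]=\{1,\dots,n\}$. The vector $h_J$ agrees with $h$ on $J$ and is zero elsewhere. For a collection $S$ of arms, $\|h\|_S^2=\sum_{a\in S}\langle a,h\rangle^2$. Tildes hide logarithmic factors in $d$ and $T$.

## 2 Problem Formulation

The learner knows a multiset $\mathcal A\subset[-1,1]^d$ of $M\ge T$ arms with $C_{\min}(\mathcal A)\ge\lambda>0$. Necessarily $\lambda\le1$. As in Hao et al., only the entries of the arms are bounded, since unit Euclidean norms would force $C_{\min}\le1/d$. A vector in $[-1,1]^d$ is *$p$-bit* if its entries are multiples of $2^{1-p}$. The $1$-bit vectors are those in $\{0,\pm1\}^d$.

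For a known $k\le d$, the unknown parameter belongs to
$$\Theta_k=\{\theta:\ \|\theta\|_0\le k,\ \max_{a\in\mathcal A}|\langle a,\theta\rangle|\le1\}.$$
In round $t$ the learner pulls a previously unpulled arm $a_t$ and observes $\langle a_t,\theta\rangle+\eta_t$, with independent standard Gaussian noise. Let $\mathrm{OPT}(\mathcal B,t)$ be the sum of the $t$ largest mean rewards in $\mathcal B$. The regret is
$$\mathrm{Reg}(T)=\mathrm{OPT}(\mathcal A,T)-\sum_{t=1}^T\langle a_t,\theta\rangle .$$

A *$B$-batch algorithm* has endpoints $0=t_0\le t_1\le\dots\le t_B=T$. At time $t_{b-1}$ it chooses $t_b$ and all arms of batch $b$, using past rewards and internal randomness. We write $B=\infty$ for unrestricted algorithms. The exponents are
$$\rho_2=\tfrac15,\qquad\rho_3=\tfrac5{21},\qquad\dots,\qquad\rho_\infty=\tfrac14 .$$

Both bounds use the same grid. For finite $B$ and $\nu\in[1/T,1]$, put
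$$R(\nu)=T(\nu T)^{-\rho_B},\qquad T_1(\nu)=R(\nu),\qquad T_b(\nu)=R(\nu)\,\big(\nu T_{b-1}(\nu)\big)^{1/4}.\tag{1}$$
Then $\nu T_b(\nu)=(\nu R(\nu))^{\frac43(1-4^{-b})}$, so $T_1(\nu)\le\dots\le T_B(\nu)=T$. We define $R(\nu)$ by the same formula when $B=\infty$.

## 3 Our Algorithm and Main Results

**Description of LAP.** Set
$$\ell=k\ln(3dT),\qquad\Gamma=2k\,(2k\,4^{p-1})^k,\qquad\varepsilon(n)=60\,\Gamma\sqrt k\,\ell\,(\lambda n)^{-1/4}.$$
Let $\mathcal N\subset\Theta_k$ be a $1/T$-net for the norm $\max_a|\langle a,\cdot\rangle|$. The volume bound on each support allows $|\mathcal N|\le(3dT)^k=e^\ell$. Let $n_b=\lceil T_b(\lambda)\rceil$ and $m_b=\lceil\sqrt{n_b/\lambda}\rceil$. The subroutines Localize and Peel are given in Sections 3.1 and 3.2.

> **Algorithm 1 (LAP).**
>
> For each $b<B$, compute $(G_b,J_b)=\mathrm{Localize}(m_b)$, and let $S_0=\bigcup_bG_b$. If $|S_0|+n_1\ge T$, pull any $T$ arms and stop.
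>
> *Batch 1.* Pull $S_0$ and $S_1=\mathrm{Peel}(\mathcal A\setminus S_0,J_1,n_1)$. Let the pool $\mathcal B$ consist of the unpulled arms.
>
> *Batch $b=2,\dots,B$,* with $t$ rounds remaining:
> 1. Compute the least-squares estimate $\hat\theta\in\mathcal N$ from all data. Sort $\mathcal B$ by decreasing estimated reward.
> 2. If $t\le n_b$, pull the first $t$ arms and stop.
> 3. Let $\hat\tau$ be the estimated reward in position $t-n_b$. Let $\mathcal B'$ be the shortest prefix that has at least $t$ arms and contains every arm with estimate at least $\hat\tau-2\varepsilon(n_{b-1})$.
> 4. Pull $S_b=\mathrm{Peel}(\mathcal B',J_b,n_b)$ and set $\mathcal B=\mathcal B'\setminus S_b$.

Since $n_B=T$, the algorithm stops by batch $B$.

### 3.1 Offline Guarantees Outside a Small Set of Coordinates

Under blocking, a bound on $C_{\min}$ does not allow accurate estimation of the whole parameter. It does allow accurate estimation outside a small set of coordinates that is known in advance.

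**Lemma 1.** *For every integer $m\ge2$ there is a pair $(G,J)=\mathrm{Localize}(m)$, with $G\subseteq\mathcal A$, $|G|\le2m$, $J\subseteq[d]$ and $|J|\le4km\ln m$, such that*
$$\|h_{J^c}\|_2^2\le\frac{4\|h\|_G^2+56\ell}{\lambda m}\qquad\text{for all }h\in\mathcal N-\mathcal N .$$

*Proof Outline:* Fewer than $m$ arms have design weight above $1/m$, so dropping them damages fewer than $m$ directions. A determinant argument confines the effect on sparse vectors to few coordinates. See Appendix B.3.

### 3.2 Subset Selection by Peeling Bases

Let $K=\max\{1,|J|\}$. The procedure $\mathrm{Peel}(\mathcal B,J,n)$ removes $\lfloor n/K\rfloor$ layers from $\mathcal B$, one after another. Each layer is a maximal collection of remaining arms whose restrictions to $J$ are linearly independent. The output is the union of the layers, padded arbitrarily to $n$ arms of $\mathcal B$.

**Lemma 2.** *Let the arms be $p$-bit, let $K\le n\le|\mathcal B|$, and let $S=\mathrm{Peel}(\mathcal B,J,n)$. For every $2k$-sparse $h$ and every $a\in\mathcal B\setminus S$,*
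$$|\langle a,h\rangle|\le\Gamma\Big(\sqrt{2K/n}\,\|h\|_S+2\|h_{J^c}\|_1\Big).$$

**Remark 1.** Treating $h_{J^c}$ as misspecification in a standard design argument would multiply it by $\sqrt{|J|}$. That would cancel the $m^{-1/2}$ accuracy of Lemma 1. Lemma 2 avoids this loss, and it is the only step that uses finite precision.

### 3.3 Online Guarantees: Regret Bound for LAP

**Theorem 1.** *Let the arms be $p$-bit with $C_{\min}\ge\lambda$. Let $T\ge2$, $\lambda T\ge1$ and $2\le B<\infty$. For every $\theta\in\Theta_k$, LAP satisfies*
$$\mathbb E[\mathrm{Reg}(T)]\le2000\,B\,(4^pk)^k\ln(3dT)\cdot T(\lambda T)^{-\rho_B}.$$

*Proof Outline:* After batch $b$, Lemmas 1 and 2 give error $\varepsilon(n_b)$ throughout the pool. The next batch then loses at most $4n_{b+1}\varepsilon(n_b)$, and the grid (1) balances these losses. See Appendix B.5.

The bound involves neither $\lambda^*_{\min}$ nor the number of arms.

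### 3.4 Lower Bounds

Write $\bar B=B$ for finite $B$, and $\bar B=2$ for $B=\infty$. The following is our main result.

**Theorem 2.** *Let $B\in\{2,3,\dots\}\cup\{\infty\}$ and $0<\lambda\le1/(2\bar B)$. In each case below there is a set of distinct arms with*
$$C_{\min}\ge\lambda,\qquad T^2\le d\le3T^2,\qquad dT^{3/8}\le M\le T^4,\tag{2}$$
*on which every $B$-batch algorithm obeys the stated bound.*

*(a) If $\lambda T\ge2^{16}$, the arms can be taken $1$-bit, and*
$$\sup_{\theta\in\Theta_1}\mathbb E[\mathrm{Reg}(T)]\ge\frac{1}{48\bar B^3}\,T(\lambda T)^{-\rho_B}.$$

*(b) If $k\ge4$, $p\ge1$ and $\lambda T\ge2^{16(pk)^2}$, the arms can be taken $p$-bit, and*
$$\sup_{\theta\in\Theta_k}\mathbb E[\mathrm{Reg}(T)]\ge\frac{2^{pk/15}}{96\bar B^3}\,T(\lambda T)^{-\rho_B}.$$

*Proof Outline:* We embed a many-armed bandit at each scale of the grid. Hadamard rows make $C_{\min}$ large, but one pull of each reveals little. Part (b) uses the hypergraph construction to hide exponentially more alternatives behind the same amount of information. See Appendices B.1 and B.2.

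**Insight 1.** The hard instances contain at least $T$ rewarding arms. What the learner exhausts is the supply of informative arms. If repeats were allowed on these same instances, explore-then-commit would have regret $\widetilde O(k^{2/3}T^{2/3})$ for constant $\lambda$.

**Corollary 1.** *Consider arm sets of dimension polynomial in $T$, and let $T\to\infty$.*

1. *For $\lambda=1/4$ and fixed $k,p$, the minimax regret is $\widetilde\Theta(T^{4/5})$ with two batches and $\widetilde\Theta(T^{3/4})$ without a batch restriction.*
2. *For $\lambda=1/4$, there are arm sets on which every algorithm has worst-case regret $T^{3/4}2^{\Omega(\sqrt{\log T})}$. This holds with $k=4$, and also with $1$-bit arms and $k=O(\sqrt{\log T})$.*
3. *For $\lambda=1/\ln T$ and fixed $k,p$, regret $\widetilde O(T^{3/4})$ requires $\Omega(\log\log T)$ batches, and $O(\log\log T)$ batches suffice.*

*Proof.* We have $\frac14-\rho_B=\frac{3}{4(4^B-1)}$. Hence Theorem 1 gives $\widetilde O(T^{3/4})$ once $4^B\ge\log_2T$. Together with Theorem 2(a) and the case $B=2$, this proves the first claim. For the second, take $pk=\Theta(\sqrt{\log T})$ in Theorem 2(b). For the third, if $B\le\ln\ln T$, then Theorem 2(a) applies and forces $4^B=\Omega(\log T/\log\log T)$. ∎

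## 4 Limitations and Future Work

For fixed $k$ and $\lambda$, our bounds identify the exponent of $T$ whenever $p=o(\log T)$. For unrestricted precision we prove only the lower bound in Corollary 1, and we do not know whether the exponent exceeds $3/4$.

The exponential lower bound requires $pk=O(\sqrt{\log(\lambda T)})$. For $1$-bit arms, a gap remains between $2^{\Omega(k)}$ and $2^{O(k\log k)}$. The finite-batch lower bound requires $\lambda\le1/(2B)$, so fewer than $\log\log T$ batches may suffice when $\lambda$ is constant. Finally, LAP assumes exact and known sparsity, and it searches a net of size $(3dT)^k$.

## References

- K. Ariu, N. Ryu, S.-Y. Yun, A. Proutière. Regret in online recommendation systems. NeurIPS, 2020.
- G. Bresler, G. Chen, D. Shah. A latent source model for online collaborative filtering. NeurIPS, 2014.
- J. Dong, L. Yang. Does sparsity help in learning misspecified linear bandits? ICML, 2023.
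- S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.
- P. Erdős, H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. Wiss. Z. Univ. Halle, 1963.
- Z. Gao, Y. Han, Z. Ren, Z. Zhou. Batched multi-armed bandits problem. NeurIPS, 2019.
- V. Guruswami, P. Manohar, J. Mosheiff. $\ell_p$-spread and restricted isometry properties of random sparse biregular matrices. CCC, 2022.
- B. Hao, T. Lattimore, M. Wang. High-dimensional sparse linear bandits. NeurIPS, 2020.
- A. Jain, S. Pal, S. Choudhary, R. Narayanam, H. Chopra, V. Krishnamurthy. Sparse linear bandits with blocking constraints. arXiv:2410.20041, 2024.
- K. Jang, C. Zhang, K.-S. Jun. PopArt: Efficient sparse regression and experimental design for optimal sparse linear bandits. NeurIPS, 2022.
- T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
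- H. Nagamochi, T. Ibaraki. A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph. Algorithmica, 1992.
- S. Pal, A. Suggala, K. Shanmugam, P. Jain. Blocked collaborative bandits: Online collaborative filtering with per-item budget constraints. NeurIPS, 2023.
- V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. Annals of Statistics, 2016.

## A Related Work

**Sparse bandits and blocking.** Hao et al. (2020) introduced $C_{\min}$ in this problem, along with hard instances that separate informative arms from rewarding ones. Jang et al. (2022) sharpened the dependence on $k$ and $\lambda$. Their lower bound transfers to blocking by the copying argument of Jain et al. (2024). To our knowledge, the resulting $\Omega(\lambda^{-1/3}k^{2/3}T^{2/3})$ is the strongest previously published lower bound for our setting. No-repetition constraints also appear in collaborative filtering (Bresler et al., 2014; Ariu et al., 2020; Pal et al., 2023).

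**Batched bandits.** Balancing the losses of successive batches follows Perchet et al. (2016). Our treatment of data-dependent batch sizes adapts the argument of Gao et al. (2019).

**Misspecification and combinatorial tools.** Du et al. (2020) and Lattimore et al. (2020) use a small model error to turn a nearly diagonal reward matrix into a diagonal one. Dong and Yang (2023) study this effect under sparsity. Our private coordinates play the same role inside an exactly linear model.

Geometrically decaying vectors on tree-like neighbourhoods of sparse matrices appear in Guruswami et al. (2022). The greedy girth construction is in the style of Erdős and Sachs (1963). Peeling bases is a linear analogue of the forest decomposition of Nagamochi and Ibaraki (1992).

## B Technical Proofs

### B.1 Needle Systems

**Definition 1.** Let $0<\kappa\le1$. A *$(k,\kappa)$-needle system of size $N_0$* consists of an integer $0\le m_0\le N_0$, a scalar $\gamma$, and, for $i\in[N_0]$, vectors
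$$x_i\in[-1,1]^{m_0+N_0},\qquad h_i=(u_i,\gamma e_i)\in\mathbb R^{m_0}\times\mathbb R^{N_0},$$
such that
$$\|h_i\|_0\le k,\qquad\langle x_j,h_i\rangle=\mathbf 1\{i=j\},\qquad m_0\|u_i\|_2^2+N_0\gamma^2\le\kappa N_0 .$$
The first $m_0$ coordinates are *shared* and the others are *private*. The system is $p$-bit if all the $x_i$ are.

The *trivial system* has $m_0=0$, $N_0=1$ and $x_1=h_1=1$. It is a $1$-bit $(1,1)$-needle system.

**Lemma 3.** *Let $p,w\ge1$ be integers with $L=pw-1\ge1$. There is a $p$-bit $(3w+1,\,2\cdot4^{-L})$-needle system of size at most $2^{27L^2}$.*

*Proof.* **Step 1. A hypergraph of large girth.** Let $D=24(L+1)4^L$, and take a vertex set $V$ of size $8(2D)^{2L}$. Two vertices are adjacent if they share an edge. Starting with no edges, repeatedly add a triple of vertices that have degree less than $D$ and pairwise distances greater than $2L$. Every cycle created in the vertex–edge incidence graph has length at least $4L+4$.

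When no triple can be added, the vertices of degree less than $D$ are covered by two balls of radius $2L$. Each ball has at most $2(2D)^{2L}$ vertices. So at least half the vertices have degree $D$, and the number $N_0$ of edges satisfies
$$D|V|/6\le N_0\le D|V|/3 .$$
Since $2D\le\frac34\,2^{3L+6}$, we obtain $N_0\le2^{(3L+6)(2L+1)}\le2^{27L^2}$.

**Step 2. A function that nearly isolates an edge.** For each edge $e$, fix a vertex $v_e\in e$. Let $\delta_e(v)$ be the distance from $v_e$ to $v$ after $e$ is deleted. Define
$$\phi_e(v)=\begin{cases}(-1/2)^{\delta_e(v)}&\text{if }\delta_e(v)\le L,\\0&\text{otherwise.}\end{cases}$$
By the girth bound, the other two vertices of $e$ have $\delta_e>L$. Hence $\sum_{v\in e}\phi_e(v)=1$.

Now take $f\ne e$ and let $j=\min_{v\in f}\delta_e(v)$. If $j\le L$, only one vertex of $f$ attains this minimum. Otherwise two shortest paths, neither using $f$, would close an incidence cycle through $f$ of length at most $4j+2$. The other two vertices of $f$ therefore have distance $j+1$. It follows that
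$$\sum_{v\in f}\phi_e(v)=\begin{cases}(-1/2)^L&\text{if }j=L,\\0&\text{otherwise.}\end{cases}\tag{3}$$

**Step 3. The vectors.** The shared coordinates are the pairs $(v,i)$ with $v\in V$ and $0\le i<w$. The private coordinates are the edges. Set
$$u_f(v,i)=2^{-pi}\,\mathbf 1\{v\in f\},\qquad\gamma=-(-1/2)^L .$$
Define $x_e$ as follows.

- For each $v$ with $\delta_e(v)\le L$, write $\delta_e(v)=pi+s$ with $0\le s<p$, and set $x_e(v,i)=(-1)^{\delta_e(v)}2^{-s}$.
- For each $f\ne e$ with $\min_{v\in f}\delta_e(v)=L$, set the private entry $x_e(f)=1$.
- Set all other entries to zero.

The vector $x_e$ is $p$-bit, and $h_f$ has $3w+1$ nonzero entries. The shared coordinates contribute $\sum_{v\in f}\phi_e(v)$ to $\langle x_e,h_f\rangle$. The private coordinate cancels the residue in (3). Thus $\langle x_e,h_f\rangle=\mathbf 1\{e=f\}$.

Finally, $\|u_f\|_2^2\le4$ and $m_0=w|V|\le(L+1)|V|\le4^{-L}N_0/4$. Therefore $m_0\|u_f\|_2^2+N_0\gamma^2\le2\cdot4^{-L}N_0$. ∎

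### B.2 Proof of the Lower Bound (Theorem 2)

**Proposition 1.** *Suppose that a $p$-bit $(k,\kappa)$-needle system of size $N_0$ exists, that $\lambda\le1/(2\bar B)$, and that $\kappa\lambda T\ge2^{16}N_0^3$. Then there is a set of distinct $p$-bit arms satisfying (2) on which every $B$-batch algorithm has*
$$\sup_{\theta\in\Theta_k}\mathbb E[\mathrm{Reg}(T)]\ge\frac{T(\kappa\lambda T)^{-\rho_B}}{48\bar B^3}.$$

*Proof.* **Step 1. Scales.** Put $g=\lfloor1/(2\bar B\lambda)\rfloor\ge1$ and $\nu=\kappa/g$. Then
$$\kappa\lambda\le\nu\le\min\{1,4\bar B\kappa\lambda\}.$$
Write $R=R(\nu)$ and $T_b=T_b(\nu)$. The *scales* are $T_1,\dots,T_{B-1}$ if $B$ is finite, and the single value $T$ if $B=\infty$. In both cases there are $\bar B-1$ scales. Each scale $\tau$ satisfies $T^{3/4}\le R\le\tau\le T$ and
$$\nu\tau\ge(\nu T)^{3/4}\ge2^{12}N_0^2 .\tag{4}$$

For each scale, let $N$ be the smallest multiple of $gN_0$ that is at least $\sqrt{\tau/\nu}$. By (4), $gN_0\le\sqrt{\tau/\nu}$. Hence
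$$64\le\sqrt{\tau/\nu}\le N\le2\sqrt{\tau/\nu}\le2T .\tag{5}$$

**Step 2. Arms.** For each scale, write $N=grN_0$ and place $gr$ copies of the needle system on fresh, disjoint coordinates. This gives $N$ pairs $(x_i,h_i)$ for that scale. Divide the copies into $g$ groups of $r$. In each group, the shared coordinates form one *block* (omitted if empty) and the private coordinates form another. Pad each block with unused coordinates to the next power of two, which at most doubles its size.

Add one *tag block*, whose size $d_0$ is the least power of two that is at least $T^2$. Denote its coordinate vectors by $y_1,\dots,y_{d_0}$. There are two kinds of arms.

- *Probes:* for every block, the rows of a $\pm1$ Hadamard matrix on that block, extended by zeros.
- *Tagged arms:* for every $x_i$ of every scale, the vectors $x_i\pm(y_1+y_j)$ with $2\le j\le d_0$.

These arms are distinct and $p$-bit. The hypotheses give $\bar B\le2^{-17}T$. We also have
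$$d_0\le d\le d_0+8\bar BT,\qquad M=d+2(d_0-1)\sum_{\text{scales}}N,\qquad T^{3/8}\le N\le2T .$$
The size bounds in (2) follow.

There are at most $2g(\bar B-1)+1\le1/\lambda$ blocks. Choosing a uniform block and then a uniform probe in it gives second moment $I/(\text{number of blocks})$. Thus $C_{\min}\ge\lambda$.

For each $h_i$ of scale $\tau$, orthogonality of the Hadamard matrices and (5) give
$$\sum_{z\text{ a probe}}\langle z,h_i\rangle^2\le2rm_0\|u_i\|_2^2+2rN_0\gamma^2\le2\nu N\le4\sqrt{\nu\tau}.\tag{6}$$

**Step 3. A long batch chosen from little data.** Fix an algorithm, and let $P_0$ be its law under $\theta=0$.

Suppose first that $B$ is finite. Let $E_b$ be the event that $b$ is the first index with $t_b\ge T_b$. These events partition the sample space, so $P_0(E_b)\ge1/B$ for some $b$.

If $b=1$, consider $\theta=\pm y_1$. For either sign, at least $T$ arms have the maximal mean $1$. The first batch does not depend on the sign. The regret averaged over the two signs is therefore at least $\mathbb E[t_1]\ge R/B$. This exceeds the bound obtained in Step 4, so this case is finished.

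If $b\ge2$, set $E=E_b$, $\tau=T_{b-1}$ and $n=\lceil T_b\rceil$. If $B=\infty$, let $E$ be the sure event and set $\tau=n=T$. In both cases:

- $P_0(E)\ge1/\bar B$, $\ n\ge\tau$, and $n(\nu\tau)^{-1/4}\ge R$.
- The event $E$, and on $E$ the first $n$ arms, are determined by the internal randomness and the first $\lfloor\tau\rfloor$ rewards.

**Step 4. Change of measure.** Use the $N$ pairs of scale $\tau$, and put
$$\Delta=\frac{(\nu\tau)^{-1/4}}{8\bar B},\qquad\theta_i=\Delta h_i .$$
By (4) and (6), $\theta_i\in\Theta_k$. Let $P_i$ be the law under $\theta_i$ of the internal randomness and the first $\lfloor\tau\rfloor$ rewards, and restrict $P_0$ in the same way. The chain rule gives
$$\mathrm{KL}(P_0\|P_i)=\frac{\Delta^2}2\,\mathbb E_0\sum_{t\le\tau}\langle a_t,h_i\rangle^2 .$$
Each probe is pulled at most once, so (6) bounds the contribution of all probes. A tagged arm $a$ has $\sum_i\langle a,h_i\rangle^2\le1$. Hence
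$$\frac1N\sum_i\mathrm{KL}(P_0\|P_i)\le\frac{\Delta^2}2\Big(4\sqrt{\nu\tau}+\frac\tau N\Big)\le\frac5{128\bar B^2}.$$
By the inequalities of Pinsker and Jensen, the average total variation distance between $P_0$ and $P_i$ is at most $1/(7\bar B)$.

Define
$$X_i=\mathbf 1_E\cdot\frac1n\,\#\{t\le n:\langle a_t,h_i\rangle\le1/2\}\in[0,1].$$
By Step 3, $X_i$ is a function of the data on which $P_i$ is defined. A tagged arm has $\langle a,h_i\rangle>1/2$ for at most one $i$. For each $i$, (6) and (4) show that at most $16\sqrt{\nu\tau}\le n/4$ probes have this property. Thus, pointwise,
$$\frac1N\sum_iX_i\ge\Big(1-\frac1N-\frac14\Big)\mathbf 1_E\ge\frac12\mathbf 1_E .$$
It follows that
$$\frac1N\sum_i\mathbb E_iX_i\ge\frac1{2\bar B}-\frac1{7\bar B}\ge\frac1{3\bar B}.$$

Under $\theta_i$, at least $T$ arms have mean $\Delta$. We may therefore replace each pulled arm of smaller mean by a different unpulled arm of mean $\Delta$. This shows that
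$$\mathrm{Reg}(T)\ge\sum_t\big(\Delta-\langle a_t,\theta_i\rangle\big)_+\ge\tfrac12\Delta nX_i .$$
So some $\theta_i$ has expected regret at least $\Delta n/(6\bar B)\ge R/(48\bar B^2)$.

Finally, $R\ge(4\bar B)^{-1/4}\,T(\kappa\lambda T)^{-\rho_B}$ and $(4\bar B)^{1/4}\le\bar B$. ∎

*Proof of Theorem 2.* Part (a) is Proposition 1 for the trivial system.

For part (b), let $w=\lfloor(k-1)/3\rfloor\ge k/6$ and $L=pw-1\le pk/3$. If $L=0$, use the trivial system. Otherwise use Lemma 3, for which
$$2^{16}N_0^3/\kappa\le2^{16+81L^2+2L}\le2^{99L^2}\le\lambda T .$$
In either case Proposition 1 applies with $\kappa\le\min\{1,\,8\cdot2^{-pk/3}\}$. Since $\rho_B\ge1/5$, we have $\kappa^{-\rho_B}\ge\frac12\,2^{pk/15}$. ∎

### B.3 Proof of Lemma 1

Fix a distribution $\mu$ with $\sum_a\mu_aaa^\top\succeq\lambda I$. Every $h\in\mathcal N-\mathcal N$ is $2k$-sparse and has $|\langle a,h\rangle|\le2$ for all arms. Hence $\|h\|_2^2\le4/\lambda$. Call an arm *light* if $\mu_a\le1/m$, and let $\Sigma=\sum_{a\text{ light}}\mu_aaa^\top$.

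**Step 1. The arms.** Include each light arm in $G$ independently with probability $m\mu_a$. For fixed $h$, the variable $Z=\|h\|_G^2/4$ is a sum of independent $[0,1]$ variables, so $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$. Consequently
$$\Pr(Z<\mathbb EZ/2-3\ell)\le e^{-3\ell}.$$
The union bound over at most $e^{2\ell}$ vectors gives failure probability at most $1/3$. Also $\Pr(|G|>2m)\le1/2$. So some $G$ with $|G|\le2m$ satisfies
$$m\,h^\top\Sigma h\le2\|h\|_G^2+24\ell\qquad\text{for all }h\in\mathcal N-\mathcal N .\tag{7}$$

**Step 2. The coordinates.** Fewer than $m$ arms are not light. On their orthogonal complement, $x^\top\Sigma x\ge\lambda\|x\|_2^2$. Hence the spectral projector $P$ of $\Sigma$ for eigenvalues below $\lambda$ has rank less than $m$. Put $Q=I-P+P/m$. Then
$$0\prec Q\preceq I,\qquad\det Q\ge m^{-m},\qquad Q\preceq\Sigma/\lambda+I/m .\tag{8}$$

For $J\subseteq[d]$, let $Q/J$ be the Schur complement of $Q_{JJ}$ in $Q$. It satisfies $0\prec Q/J\preceq I$. Start with $J=\emptyset$. While some diagonal entry of $Q/J$ is below $1-1/(4k)$, add its index to $J$. Each addition multiplies $\det Q_{JJ}$ by that entry. Therefore
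$$m^{-m}\le\det Q\le\det Q_{JJ}\le e^{-|J|/(4k)},$$
which gives $|J|\le4km\ln m$.

At termination, $I-Q/J$ is positive semidefinite with diagonal at most $1/(4k)$. For a $2k$-sparse $x$ on $J^c$,
$$x^\top(I-Q/J)x\le\frac{\|x\|_1^2}{4k}\le\frac{\|x\|_2^2}2 .$$
The variational property of the Schur complement now gives $h^\top Qh\ge\frac12\|h_{J^c}\|_2^2$. By (7) and (8),
$$\|h_{J^c}\|_2^2\le\frac{2\,(2\|h\|_G^2+24\ell+4)}{\lambda m}.$$
Since $\ell\ge1$, the lemma follows. ∎

### B.4 Proof of Lemma 2

There are at least $n/(2K)$ disjoint layers, so some layer $Y$ has $\|h\|_Y\le\sqrt{2K/n}\,\|h\|_S$. The arm $a$ was available when $Y$ was chosen. Thus $a_J$ lies in the span of $\{z_J:z\in Y\}$.

Let $U=J\cap\mathrm{supp}(h)$. Then $a_U=\sum_{j=1}^sc_j(z_j)_U$ for some $s\le2k$ arms $z_j\in Y$ whose restrictions to $U$ are linearly independent. Choose a nonsingular $s\times s$ subsystem and multiply it by $2^{p-1}$, which makes all entries integers. Its determinant then has absolute value at least $1$. Cramer's rule and Hadamard's inequality give $|c_j|\le(2^{p-1}\sqrt s)^s$, and hence $\sum_j|c_j|\le\Gamma$. Therefore
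$$|\langle a,h_J\rangle|\le\sum_j|c_j|\,|\langle z_j,h_J\rangle|\le\Gamma\big(\|h\|_Y+\|h_{J^c}\|_1\big).$$
Adding $|\langle a,h_{J^c}\rangle|\le\|h_{J^c}\|_1$ completes the proof. ∎

### B.5 Proof of Theorem 1

Write $f(a)=\langle a,\theta\rangle$, $f(S)=\sum_{a\in S}f(a)$ and $R=R(\lambda)$.

**Step 1. Least squares.** Let $\theta^\circ\in\mathcal N$ be within $1/T$ of $\theta$. For $h\in\mathcal N-\theta^\circ$, the process
$$\exp\Big(\frac14\sum_{s\le t}\eta_s\langle a_s,h\rangle-\frac1{32}\sum_{s\le t}\langle a_s,h\rangle^2\Big)$$
is a nonnegative martingale with mean one. By the maximal inequality and a union bound, with probability at least $1-e^{-\ell}\ge1-1/T$,
$$\sum_{s\le t}\eta_s\langle a_s,h\rangle\le\frac18\sum_{s\le t}\langle a_s,h\rangle^2+8\ell$$
for all such $h$ and all $t$. We work on this event.

Let $W$ be the arms pulled so far and let $h=\hat\theta-\theta^\circ$. Compare the squared losses of $\hat\theta$ and $\theta^\circ$, using $|\langle a,\theta-\theta^\circ\rangle|\le1/T$ and $|\langle a,h\rangle|\le2$. This gives
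$$\|h\|_W^2\le2\sum_s\eta_s\langle a_s,h\rangle+4\le\tfrac14\|h\|_W^2+16\ell+4 .$$
Hence $\|h\|_W^2\le27\ell$.

**Step 2. Accuracy on the pool.** Consider the estimate after a nonfinal batch $b$. Both $G_b$ and $S_b$ have been pulled. Since $2\le m_b\le2\sqrt{n_b/\lambda}\le2T$, Lemma 1 gives
$$\|h_{J_b^c}\|_1\le\sqrt{328k\ell}\,(\lambda n_b)^{-1/4},\qquad\frac{K_b}{n_b}\le\frac{8k\ell}{\sqrt{\lambda n_b}},$$
where $K_b=\max\{1,|J_b|\}$. If $K_b\le n_b$, Lemma 2 shows that every arm in the remaining pool satisfies
$$|\langle a,\hat\theta-\theta\rangle|\le\Gamma\big(\sqrt{432k}\,\ell+2\sqrt{328k\ell}\big)(\lambda n_b)^{-1/4}+\frac1T\le\varepsilon(n_b).$$
If $K_b>n_b$, then $\varepsilon(n_b)>2$, and the error is trivially at most $\varepsilon(n_b)$.

**Step 3. The loss of one batch.** Consider a batch $b\ge2$ with $t>n=n_b$, and put $\varepsilon=\varepsilon(n_{b-1})$. We claim that
$$f(S_b)+\mathrm{OPT}(\mathcal B'\setminus S_b,\,t-n)\ge\mathrm{OPT}(\mathcal B,t)-4n\varepsilon .\tag{9}$$

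Let $F\subset F^+$ be the best $t-n$ and the best $t$ arms of $\mathcal B$, and let $\tau=\min_{a\in F}f(a)$. By Step 2, $|\tau-\hat\tau|\le\varepsilon$. Hence $F\subseteq\mathcal B'$.

If $|\mathcal B'|>t$, every arm of $\mathcal B'$ has estimate at least $\hat\tau-2\varepsilon$, and so has mean at least $\tau-4\varepsilon$. Extend $F\cup S_b$ to $t$ arms within $\mathcal B'$. This set has value at least $f(F)+n(\tau-4\varepsilon)$, whereas $f(F^+)\le f(F)+n\tau$. This gives (9).

If $|\mathcal B'|=t$, the left side of (9) equals $f(\mathcal B')$. At most $n$ arms of $F^+$ are missing from $\mathcal B'$. Each is replaced by an arm with at least as large an estimate, at a loss of at most $2\varepsilon$. Again (9) holds.

The same replacement argument shows that the final batch, which has $t\le n_b$, loses at most $2n_b\varepsilon$.

**Step 4. Summation.** Since $\sqrt{T/\lambda}\le R$, we have $|S_0|+n_1\le4BR$. Each pull in the first batch lowers the best attainable total by at most $2$, so this batch loses at most $8BR$. This also covers the case in which the algorithm stops immediately.

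By (1), each later batch loses at most
$$4n_b\,\varepsilon(n_{b-1})\le480\,\Gamma\sqrt k\,\ell\;T_b(\lambda)\big(\lambda T_{b-1}(\lambda)\big)^{-1/4}=480\,\Gamma\sqrt k\,\ell R .$$
These losses telescope to the regret. The failure event of Step 1 contributes at most $2$ in expectation. Thus
$$\mathbb E[\mathrm{Reg}(T)]\le500B\,\Gamma\sqrt k\,\ell R .$$
Finally, $k^{5/2}2^{-k}\le2$ for every integer $k\ge1$, so $\Gamma\sqrt k\,\ell\le4(4^pk)^k\ln(3dT)$. ∎
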